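# Convergence or Universality: A Dichotomy for Fictitious Play in Irreducible Linear Classes of Games

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fictitious play (FP) converges in zero-sum games because the players' opportunity for improvement decreases, and in identical interest games because a potential increases. We prove a converse. Take any linear class of $n$-player games that is closed under relabeling, deleting, and duplicating moves, and in which every player influences every other, possibly indirectly. Fix any learning rates. Then exactly one of two alternatives holds, and a linear program decides which. In the first, a weighted combination of the two classical functions is a Lyapunov function. Logit FP then converges to the equilibrium set in every game of the class, and classical FP does so in almost every game. In the second, FP is universal. Every diffeomorphism of a closed manifold that is isotopic to the identity occurs, to any $C^1$ accuracy, as the return map of logit FP on an attracting invariant manifold, for an open set of games with sufficiently many moves. Classical FP can follow such flows forever with arbitrarily small velocity error.

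**Index Terms**—Fictitious play, game theory, Lyapunov function, Nash equilibrium, universality.

## I. OVERVIEW

In fictitious play (FP) [4], each player repeatedly best responds to the empirical frequencies of the others. The basic question is which games make these frequencies converge to Nash equilibrium.

Positive answers have come one class at a time: 1951, two-player zero-sum games [18]; 1996, identical interest games [17]; 2002, smoothed FP in both classes [14]; 2020, zero-sum networks and certain networks of weighted potential games [8]; see also [6], [15]. Shamma and Arslan [19] treated the main two-player cases with one energy function, the "opportunity for improvement." They used it as a Lyapunov function in zero-sum games, and bounded its integral by the potential in identical interest games.

In the other direction, there are cycling [20], [8] and chaotic [21] examples. Hofbauer and Hopkins [13] characterize the bimatrix games in which a mixed equilibrium is stable under every smoothing, and [7] characterizes convergence of best-response dynamics on networks of bilateral contests. Networks mixing zero-sum and identical interest edges are computationally hard in general [5]. Replicator dynamics in unrestricted matrix games can approximate arbitrary flows [1].

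This paper shows that, for irreducible linear classes of games, the two arguments of [19] are complete once they are combined with weights of either sign.

- If weights satisfying an explicit linear system exist, FP converges (Theorem 3.1). For unsmoothed FP, the game must be nondegenerate.
- If they do not exist, an open set of games in the class reproduces any prescribed dynamics, in the approximate sense of Theorem 4.1. The number of moves depends on the dynamics and the accuracy.

The convergent classes are of three types (Lemma 3.1): weighted potential games, weighted zero-sum networks, and a mixed type that involves the learning rates. Three examples show how sharp the boundary is.

1. A player has an identical interest game with an ally and a zero-sum game with a rival. The class is convergent if the ally's learning rate is at most the rival's, and universal otherwise.
2. Games of a two-player team against one adversary are universal for all learning rates.
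3. Triangles of identical interest games become universal if one player weights one of the edges by any positive factor other than one.

The converse proceeds as follows. Linear programming duality turns the absence of weights into a periodic solution. Output feedback, implemented through the payoffs, makes this solution attracting. It then serves as a clock that drives an arbitrary system. The weights are analogous to the multipliers of absolute stability theory [25]. We also borrow the ideas of reversing one-sided controls by recurrence [16], composing shears to approximate symplectic maps [22], and realizing vector fields on invariant manifolds [23].

Section II sets up the model, and Section III proves convergence. Sections IV and V prove universality. Section VI contains concluding remarks.

**Notation**

- $\Delta(m)$ is the simplex in $\mathbb R^m$, and $\mathbf v_\alpha$ is its $\alpha$th vertex.
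- $\mathbf 1$ is the vector of ones, and $1[\cdot]$ is an indicator.
- $\mathcal H(s)=-s^T\log s$ is the entropy.
- $\mathrm i$ is the imaginary unit. We identify $\mathbb C$ with $\mathbb R^2$, so the transpose of multiplication by $M\in\mathbb C$ is multiplication by $\bar M$.

## II. FICTITIOUS PLAY SETUP

### A. Static Games and Linear Classes

There are $n\ge2$ players. A game is a map $u$ from profiles of moves $\alpha=(\alpha_1,\dots,\alpha_n)$ to payoff vectors in $\mathbb R^n$. A *linear class* specifies a linear space of games for each choice of finite move sets. We require that whenever $u$ is in the class, so is $u(\psi_1(\alpha_1),\dots,\psi_n(\alpha_n))$, for any maps $\psi_i$ between move sets. This is closure under relabeling, deleting, and duplicating moves.

**Lemma 2.1:** Every linear class has a finite list of *stakes* $e$, each with a set $S_e$ of *participants* and real *shares* $c_{1e},\dots,c_{ne}$, such that the class consists of the games

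$$u_i(\alpha)=\sum_e c_{ie}\,\pi_e(\alpha_{S_e})\tag{1}$$

with arbitrary real functions $\pi_e$.

*Proof:* For a set $S$ of players, let $C_S$ be the space of $c\in\mathbb R^n$ for which the game $x\mapsto c\prod_{i\in S}x_i$ on $\{0,1\}^n$ is in the class. Take one stake for each $S$ and each vector in a basis of $C_S$. Substituting $x_i=1[\alpha_i=\alpha_i^0]$ and taking linear combinations shows that all games (1) are in the class.

Conversely, let $u$ be in the class, and fix a base move for each player. Expand $u$ as a sum of terms $c(S,\alpha^0)\prod_{i\in S}1[\alpha_i=\alpha_i^0]$, where the $\alpha_i^0$ are nonbase moves. For $T\subset S$, obtain a game $u^T$ on $\{0,1\}^n$ by sending $x_i=1$ to $\alpha^0_i$ for $i\in T$, and everything else to base moves. Then

$$\sum_{T\subset S}(-1)^{|S\setminus T|}u^T(x)=c(S,\alpha^0)\prod_{i\in S}x_i,$$

so $c(S,\alpha^0)\in C_S$. ■

Every list of stakes defines a linear class. Two-player zero-sum games have one stake with shares $(1,-1)$. Identical interest games have one stake with shares $(1,\dots,1)$.

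Suppose that $i\ne j$ participate in $e$ and $c_{ie}\neq0$. We call this a *link* $i\to j$ with *ratio* $\gamma=c_{je}/c_{ie}$. The class is *irreducible* if the directed graph of links is strongly connected. **We assume irreducibility throughout.** The *gain* of a closed walk is the product of its ratios.

By irreducibility, each player $i$ participates in a stake with $c_{ie}\ne0$. Adding a function of $\alpha_i$ to that $\pi_e$ assigns arbitrary costs to the moves of $i$, and changes no other player's best responses.

Extend each $\pi_e$ multilinearly to mixed profiles $q\in\prod_i\Delta(m_i)$, and put

$$z_i(q)=\sum_{e:\,i\in S_e}c_{ie}\nabla_{q_i}\pi_e(q),\qquad \beta_i(q)=\arg\max_{s\in\Delta(m_i)}\big(s^Tz_i(q)+\tau\mathcal H(s)\big).$$

For $\tau>0$, $\beta_i$ is the logit response. For $\tau=0$, it is the set of classical best responses. A *Nash equilibrium* is a profile with $q_i\in\beta_i(q)$ for all $i$.

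### B. Discrete-Time Fictitious Play

Fix *learning rates* $r_i>0$. At time $k$, player $i$ draws $\alpha_i(k)$ from a distribution in $\beta_i(q(k))$, and

$$q_i(k+1)=q_i(k)+\frac{r_i}{k+1}\big(\mathbf v_{\alpha_i(k)}-q_i(k)\big).\tag{2}$$

The process starts at any profile and any time $k_0\geq 0$ with $k_0+1\ge\max_i r_i$. Ordinary FP has all $r_i=1$. A larger rate gives more weight to recent moves.

### C. Continuous-Time Fictitious Play

The associated continuous-time dynamics are

$$\dot q_i=r_i(p_i-q_i),\qquad p_i\in\beta_i(q).\tag{3}$$

For $\tau=0$, solutions are absolutely continuous and satisfy (3) almost everywhere.

## III. CONVERGENCE IN CLASSES WITH WEIGHTS

Real numbers $a_i,b_i$ are *weights* for a class and its rates if

$$a_ic_{ie}+a_jc_{je}=0,\qquad b_ic_{ie}=b_jc_{je}\qquad\text{for all $e$ and distinct } i,j\in S_e,\tag{4}$$

$$\kappa_i:=r_ia_i+b_i\ge0\ \text{ for all } i,\qquad \kappa\ne0.\tag{5}$$

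Their existence is a linear feasibility problem in $2n$ unknowns. Equivalently, (4) says that $a_i=-\gamma a_j$ and $b_i=\gamma b_j$ on every link $i\to j$. Call a stake *active* if it gives rise to a link.

**Lemma 3.1:** Weights exist if and only if, after each player's shares are multiplied by a suitable positive constant, one of the following holds.

- **(P)** In each active stake, all participants have the same share.
- **(Z)** Each active stake has two participants, with opposite shares.
- **(M)** The players divide into *hubs*, *allies*, and *rivals*. Each active stake has two participants: a hub and an ally with equal shares, or a hub and a rival with opposite shares. For some $\rho>0$, allies have $r_i\le\rho$ and rivals have $r_i\ge\rho$.

If some $\kappa_i=0$, then (M) holds, and every such $i$ is a nonhub with $r_i=\rho$.

*Proof:* By irreducibility, each of $a$ and $b$ vanishes everywhere or nowhere. If $a=0$, then $b>0$, and scaling by $b_i$ gives (P). If $a\neq0$, the first equation in (4) excludes active stakes with three or more participants. If moreover $b=0$, then $a>0$, and scaling by $a_i$ gives (Z). In both cases $\kappa>0$.

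If neither vanishes, then $b_i/a_i=\pm\rho$ for some $\rho>0$, with the sign alternating along links. Call the players with positive sign hubs. By (5), they have $a_i,\kappa_i>0$. The others have $\kappa_i=a_i(r_i-\rho)$. Call them allies if $a_i<0$ and rivals if $a_i>0$. Scaling by $|a_i|$ gives (M).

Conversely, scaling does not affect the existence of weights. Take $(a_i,b_i)=(0,1)$ in (P) and $(1,0)$ in (Z). In (M), take $(1,\rho)$ for hubs, $(-1,\rho)$ for allies, and $(1,-\rho)$ for rivals. ■

The opportunity for improvement of player $i$ [11], [14], [19] is

$$V_i(q)=\max_s\big(s^Tz_i+\tau\mathcal H(s)\big)-q_i^Tz_i-\tau\mathcal H(q_i)\ge0.$$

Let $b_e$ be the common value of $b_ic_{ie}$ over $i\in S_e$, or zero if $S_e$ is empty. Define

$$\Phi=\sum_eb_e\pi_e(q)+\tau\sum_ib_i\mathcal H(q_i),\qquad E=\sum_ir_ia_iV_i-\Phi.$$

**Lemma 3.2:** Along solutions of (3), for almost every $t>0$,

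$$\dot E\le-\sum_i\kappa_ir_iV_i.$$

*Proof:* Put $D_i=\dot q_i^T(z_i+\tau\nabla\mathcal H(q_i))$, omitting the entropy term if $\tau=0$. If $\tau>0$, then $q(t)$ is interior for $t>0$. Concavity of $\mathcal H$ gives $D_i\ge r_iV_i$. The envelope theorem and the second equation in (4) give

$$r_i\dot V_i=\dot q_i^T\dot z_i-r_iD_i,\qquad\dot\Phi=\sum_ib_iD_i.$$

By the first equation in (4),

$$\sum_ia_i\dot q_i^T\dot z_i=\sum_e\ \sum_{i<j\text{ in }S_e}(a_ic_{ie}+a_jc_{je})\,\nabla^2_{q_iq_j}\pi_e[\dot q_i,\dot q_j]=0.$$

Hence $\dot E=-\sum_i\kappa_iD_i$. ■

Call a game *nondegenerate* if, for all nonempty sets of moves $I_i$, the system

$$\operatorname{supp}q_i\subset I_i,\qquad\mathbf 1^Tq_i=1,\qquad z_i(q)\text{ is constant on }I_i\qquad(i=1,\dots,n)\tag{6}$$

has finitely many real solutions. Almost every game in the class is nondegenerate. Indeed, (6) is a square polynomial system whose indifference equations can be shifted freely by move costs. By Sard's theorem, for almost all costs its solutions are isolated, hence finite in number. Fubini's theorem completes the argument.

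**Theorem 3.1:** Assume that weights exist.

1. If $\tau>0$, then in every game of the class, all solutions of (3) converge to the set of Nash equilibria.
2. If $\tau=0$, then in every nondegenerate game of the class, each solution of (3) converges to a Nash equilibrium.

The same conclusions hold almost surely for (2).

The proof uses the following consequence of [3, Props. 1.3, 1.4, 3.27, Lemma 3.5, and Th. 3.6].

**Lemma 3.3 [3]:** Let $E$ be continuous and nonincreasing along (3). Call a solution on a nontrivial interval *level* if $E$ is constant on it. Suppose that the values of $E$ on level solutions form a set with empty interior. Then the limit set of any solution of (3), and almost surely that of (2), is connected and is a union of level solutions defined on all of $\mathbb R$.

*Proof (Theorem 3.1):* We check the hypothesis of Lemma 3.3 and show that level solutions on $\mathbb R$ consist of equilibria.

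The values of $E$ at equilibria form a null set. For $\tau=0$, there are finitely many equilibria. For $\tau>0$, equilibria are interior critical points of $\Phi$ at which $E=-\Phi$, so Sard's theorem applies.

On a level solution, $V_i=0$ whenever $\kappa_i>0$. This settles the case $\kappa>0$. Otherwise (M) holds. Modulo $\mathbf 1$, a hub's $z_i$ is then an affine function of the nonhubs' strategies, and a nonhub's $z_j$ is an affine function of the hubs' strategies.

*Case $\tau>0$.* On a level solution starting at time $0$, the players with $\kappa_i>0$ are at rest. These include all hubs. Each remaining player has a constant best response $q_j^*$, so

$$q_j(t)=q_j^*+e^{-\rho t}(q_j(0)-q_j^*).$$

By analyticity along this curve, the identities $E=\text{const}$ and $V_i=0$ (for $\kappa_i>0$) extend to all $t>0$. The limit is therefore an equilibrium with the same value of $E$. If the solution is defined on $\mathbb R$, boundedness forces $q_j\equiv q_j^*$.

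*Case $\tau=0$.* Supports can only grow under (3), so they change finitely often. Consider a level solution on an interval with constant supports $I_i$. At almost every time, define

$$\hat q_i=q_i\ \text{ for hubs},\qquad\hat q_j=q_j+\dot q_j/\rho\ \text{ for nonhubs}.$$

For a hub, $z_i(q(t))$ is constant on $I_i$. So are its derivative and, consequently, $z_i(\hat q)$. For a nonhub, $\hat q_j$ is supported on best responses to the hubs: if $\kappa_j=0$ then $\hat q_j=p_j$, and otherwise $V_j=0$ and $\hat q_j$ is supported in $I_j$. Thus $\hat q$ solves a system (6). By continuity, the hubs' profile is constant along the whole level solution, and it belongs to a fixed finite set.

Now write

$$E=\sum_{\text{hubs}}r_ia_iV_i+\sum_{\text{nonhubs}}\kappa_jV_j-\Big(\Phi+\sum_{\text{nonhubs}}b_jV_j\Big).$$

The first two sums vanish on level solutions. In the bracket, the terms containing nonhub strategies cancel. So $E$ takes finitely many values on level solutions.

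On a level solution defined on $\mathbb R$, each nonhub satisfies $q_j(t)=\int_{-\infty}^tr_je^{-r_j(t-s)}p_j(s)\,ds$. This is an average of best responses to the fixed hub profile, so $q(t)$ is an equilibrium. Finally, a connected set of equilibria is a single point. ■

## IV. UNIVERSALITY IN CLASSES WITHOUT WEIGHTS

### A. Statement

A compact invariant $C^1$ manifold $\mathcal N$ of a flow is *normally attracting* if there are exponents $\lambda_N>\lambda_T\ge0$ with the following property. The linearized flow is $O(e^{-\lambda_Nt})$ on the normal (quotient) bundle, and its inverse is $O(e^{\lambda_Tt})$ on the tangent bundle. Such a manifold is asymptotically stable. Under a $C^1$-small perturbation, it persists as a $C^1$-close manifold with nearby exponents. The same holds for diffeomorphisms [9], [12].

Fix a closed smooth manifold $\mathcal M$, a smooth diffeomorphism $\varphi$ of $\mathcal M$ isotopic to the identity, and a $C^1$ neighborhood $\mathcal O$ of $\varphi$, taken open. For example, $\varphi$ may be the time-one map of any smooth flow on $\mathcal M$.

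A flow *simulates* $\varphi$ if it has a normally attracting manifold $\mathcal N$ with a global cross section whose return map is $C^1$ conjugate to a member of $\mathcal O$. Simulation is a $C^1$-open property, and $\mathcal N$ contains no rest point.

**Theorem 4.1:** Assume that weights do not exist. For all $\mathcal M,\varphi,\mathcal O$ as above, the following hold.

1. Let $\tau>0$. For suitable numbers of moves, there is a nonempty open set of games in the class for which (3) simulates $\varphi$. In these games, (2) converges to $\mathcal N$ with positive probability from every initial profile.

2. Let $\tau=0$. There is a smooth vector field $X$ on a Euclidean domain, simulating $\varphi$ on a manifold $\mathcal N$, with the following property. For every $\varepsilon>0$, there are numbers of moves, a nonempty open set of games in the class, a linear map $P$, and a compact neighborhood $\mathcal K$ of $\mathcal N$ such that:
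   - $\mathcal K$ lies within distance $\varepsilon$ of $\mathcal N$, and each of its points is $Pq$ for some profile $q$;
   - $P^{-1}(\mathcal K)$ contains no Nash equilibrium and is forward invariant under (3), and under (2) if $k_0$ is large;
   - every solution of (3) in $P^{-1}(\mathcal K)$ satisfies $|\frac{d}{dt}Pq-X(Pq)|\le\varepsilon$ almost everywhere.

Hyperbolic attractors are structurally stable. So, taking $\varphi$ with a Plykin attractor on the sphere, every class without weights contains an open set of games in which logit FP has a hyperbolic strange attractor.

### B. Reduction to Vector Moves

Put $\sigma=\frac12\min_ir_i$. A *vector system* for the class has the form

$$\dot x_i=\nabla g_i(z_i)-r_ix_i,\qquad z_i=\sum_jA_{ij}x_j,\tag{7}$$

where each $x_i$ lies in a Euclidean space. The matrix $A$ is a sum of contributions of links. A link $i\to j$ of ratio $\gamma$ contributes an arbitrary matrix $M$ to $A_{ij}$, and $\gamma M^T$ to $A_{ji}$. Each $g_i$ is smooth, with positive definite Hessian on a compact convex set $Z_i$. We consider (7) where every *signal* $z_i$ is interior to $Z_i$.

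**Proposition 4.1:** If weights do not exist, some vector system for the class simulates $\varphi$ with $\lambda_T<\sigma$.

*Proof (Theorem 4.1):* Let $X$ be the vector field given by Proposition 4.1, and put $f_i=g_i/r_i$. The moves of player $i$ are the points of a fine lattice in $\nabla f_i(Z_i)$. The move $\alpha_i=\nabla f_i(\zeta)$ costs $\zeta^T\alpha_i-f_i(\zeta)$. Implement each contribution $M$ to $A$ by adding $\alpha_i^TM\alpha_j/c_{ie}$ to the corresponding $\pi_e$. This term does not affect the best responses of third players.

Let $x=Pq$ be the vector of mean moves. Up to a term independent of the move, $\nabla f_i(\zeta)$ earns

$$f_i(\zeta)+\nabla f_i(\zeta)^T(z_i-\zeta),\qquad z_i=(Ax)_i.\tag{8}$$

For some constants $C\geq c>0$, this lies between $f_i(z_i)-C|\zeta-z_i|^2$ and $f_i(z_i)-c|\zeta-z_i|^2$.

*Part 1.* First consider the logit density at temperature $\tau'$ on all of $\nabla f_i(Z_i)$. The derivative of its mean with respect to $z_i$ is its covariance divided by $\tau'$. By Laplace's method, as $\tau'\to0$ the mean and this derivative tend to $\nabla f_i(z_i)$ and $\nabla^2f_i(z_i)$. The convergence is uniform on compact subsets of the interior of $Z_i$.

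Fix a small $\tau'$, and then a lattice so fine that the Riemann sums approximate these integrals. Under (3), $x$ now obeys an autonomous system that is $C^1$ close to (7) near $\mathcal N$. That system simulates $\varphi$ with $\lambda_T<\sigma$.

Lift its invariant manifold to profiles by

$$q_i=\int_{-\infty}^0r_ie^{r_it}\beta_i(x(t))\,dt,$$

where $x(\cdot)$ is the orbit through the given point. The lift is $C^1$ because $\lambda_T<r_i$. It is invariant and is a right inverse of $P$. The additional normal directions lie in $\ker P$ and contract at rate at least $2\sigma$. Hence (3) simulates $\varphi$. Multiplying payoffs by $\tau/\tau'$ gives the prescribed temperature, and persistence gives an open set of games.

For (2), we use the following fact [2, Th. 7.3]. Such a stochastic approximation converges to an attractor with positive probability if every neighborhood of some point of the basin can be reached, with positive probability, at arbitrarily late times. This condition holds because all finite move sequences have positive probability, and the step sizes vanish and have infinite sum.

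*Part 2.* The asymptotically stable set $\mathcal N$ has a smooth strict Lyapunov function [24]. Let $\mathcal K$ be a small sublevel set. Then $X\ne0$ on $\mathcal K$, and $X$ points strictly inward on its boundary.

By (8), if the lattice is fine, every nearly optimal move is close to $\nabla f_i(z_i)$, uniformly on $\mathcal K$. Thus $|\dot x-X(x)|$ is as small as desired, in this game and all sufficiently close games. This excludes equilibria and gives forward invariance, also for sufficiently small steps of (2). Adding prohibitively costly moves at the vertices of a large cube ensures that the image of $P$ contains $\mathcal K$. ■

It remains to prove Proposition 4.1. A player may control several *agents*, by taking the direct sum of their spaces and the sum of their functions $g$. Each agent inherits its owner's rate. We may therefore build (7) along a walk of links, with a separate agent for each visit. Unused players receive a decoupled equation $\dot x_i=-r_ix_i$.

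### C. Classes With No Negative Ratio

We use singular perturbation theory [10] in the following form. Suppose that the fast subsystem has a smooth graph of exponentially stable equilibria over a large ball. For small perturbation parameter, there is a nearby attracting, locally invariant graph. In slow time, its vector field is $C^1$ close to the reduced field. In particular, if the reduced field simulates $\varphi$, so does the full system.

*Proof (Proposition 4.1, all ratios nonnegative):* Some closed walk has gain different from $1$. Otherwise, let $b_i$ be the product of the ratios along a walk from $i$ to player 1; together with $a=0$, these would be weights.

Place agents $k\in\mathbb Z/N$ along this walk, with ratios $\gamma_k$ and rates $r_{i_k}$. Give every link the identity matrix. Take $g_k(z)=\lambda_k|z|^2/2$, where $\lambda_k=r_{i_k}/(1+\gamma_{k-1})$. Then

$$\dot x_k=\lambda_k\big[(x_{k+1}-x_k)+\gamma_{k-1}(x_{k-1}-x_k)\big].$$

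The coefficients form an irreducible Markov generator. Let $\theta$ be its stationary distribution. The average $\bar x=\sum_k\theta_kx_k$ is conserved, and all $x_k$ approach it exponentially.

Put $p_k=\theta_k\lambda_k$. Since the gain is not $1$, we have $p_k\ne\gamma_kp_{k+1}$ for some $k$. Change the matrix of that link to $I+\delta M$, and add $\delta$ times an arbitrary smooth function to $g_1$. For small $\delta$, the Hessian remains positive definite on any given ball. In the slow time $\delta t$, the reduced field is

$$L\bar x+\nabla W(\bar x),\qquad L=p_kM+\gamma_kp_{k+1}M^T.\tag{9}$$

Here $W$ is arbitrary. So is $L$, because $p_k\ne\pm\gamma_kp_{k+1}$.

Embed the suspension flow of $\varphi$ in a Euclidean space, and extend it with strong normal contraction. This gives a field $v$ that simulates $\varphi$. Take $\bar x=(u,w)$ and $W=w^Tv(u)$, and choose $L$ so that (9) becomes

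$$\dot u=\Lambda w+Dv(u)^Tw,\qquad\dot w=-\Lambda w+v(u).$$

As $\Lambda\to\infty$, the variable $\Lambda w$ is fast, with stable equilibrium $v(u)$, and the reduced field is $v$. Choose $\Lambda$ large and then $\delta$ small. The vector system simulates $\varphi$ with $\lambda_T=O(\delta)<\sigma$. ■

## V. CLASSES WITH A NEGATIVE RATIO

Assume now that weights do not exist and that some link, say $1\to2$, has negative ratio. Multiplying a player's shares by $\lambda>0$ and replacing $g_i$ by $\lambda g_i(\cdot/\lambda)$ leaves (7) unchanged. So we may take this ratio to be $-1$. Fix a period $T>0$, to be chosen in Section V-D, and put $\omega=2\pi/T$.

### A. A Periodic Solution

**Lemma 5.1:** There is a walk beginning with the link $1\to2$ such that (4) and (5) have no solution even when each agent on the walk has its own weights. The walk can be taken to be either

- *closed*, with at least three agents and gain of modulus different from $1$; or
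- *open*, with all ratios nonzero.

*Proof:* Suppose that some closed walk has gain of modulus different from $1$. Take a closed walk through $1\to2$ that meets it. Either this second walk or the concatenation of the two has gain of modulus different from $1$. Repeat it if needed to obtain three agents. Going once around forces $a=b=0$.

Otherwise, all ratios are nonzero, and every link has a reverse link with reciprocal ratio. Give player 1 the label $(\eta,\epsilon)=(1,1)$. Crossing a link changes a label to $(-\eta/\gamma,\epsilon/\gamma)$. Each player can receive at most four labels, and crossing a link is a bijection between the label sets of its endpoints. Since steps can be undone, one walk beginning with $1\to2$ visits every player with each of its labels.

Any weights on this walk have the form $(a\eta,b\epsilon)$ for constants $a,b$. Summing them over the labels of each player would give weights for the class. ■

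Number the agents on the walk $1,\dots,N$, and let $i_k$ own agent $k$. Attach two *leaves*, both by links of ratio $-1$: an agent $1'$ of player 1, with link $1'\to2$, and an agent $2'$ of player 2, with link $2'\to1$. Condition (4) would give $1'$ and $2'$ the weights of agents $1$ and $2$. Hence the enlarged network has no weights either.

Give each agent the space $\mathbb C$. A link $k\to l$ then contributes $A_{kl}=M$ and $A_{lk}=\gamma\bar M$ for some $M\in\mathbb C$. Write $M_k$ and $\gamma_k$ for the coefficient and ratio of $k\to k+1$. Put $\nu_k=r_{i_k}+\mathrm i\omega$.

**Lemma 5.2:** After possibly shortening an open walk, there are nonzero link coefficients and numbers $\mu_k>0$ such that

$$\sum_lA_{kl}=\mu_k\nu_k\qquad\text{for every agent }k.\tag{10}$$

*Proof:* Let $D_\pm$ have one column $\mathbf v_k\pm\gamma\mathbf v_l$ for each link $k\to l$. Taking real and imaginary parts, (10) is solvable for a real vector $\mu$ exactly when

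$$(r_{i_k}\mu_k)_k\in\operatorname{ran}D_+,\qquad\mu\in\operatorname{ran}D_-.$$

The orthogonal complement of this space of vectors $\mu$ consists of the vectors $(r_{i_k}a_k+b_k)_k$ with $D_+^Ta=D_-^Tb=0$. Since there are no weights, the complement contains no nonzero nonnegative vector. By Stiemke's theorem of the alternative, the space contains a strictly positive $\mu$.

The coefficient of a leaf $k$ is $\mu_k\nu_k\ne0$. On an open walk, $M_1\ne0$, since otherwise $\mu_1\nu_1=-\mu_{2'}\bar\nu_{2'}$, and the real parts have opposite signs. Cut the walk at its first zero coefficient, if there is one. This preserves (10).

On a closed walk, it suffices to show that no $M_k$ vanishes identically on the real linear space of solutions of (10), with $\mu$ of unrestricted sign. A generic small perturbation then makes all coefficients nonzero. Set the leaf coefficients to zero, leave $M_k$ free, and put $M_l=-\gamma_{l-1}\bar M_{l-1}$ successively for $l=k+1,\dots,k-1$. Then (10) holds with $\mu_l=0$ for $l\ne k$. At $k$, it imposes one real linear condition on $M_k\in\mathbb C$, which has a nonzero solution. ■

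With $g_k(z)=|z|^2/(2\mu_k)$, system (7) has the periodic solution $x_k=e^{\mathrm i\omega t}$ for all $k$. Substituting $x=e^{\mathrm i\omega t}(\mathbf 1+\xi)$ gives $\dot\xi=J\xi$, where

$$(J\xi)_k=\mu_k^{-1}(A\xi)_k-\nu_k\xi_k=\mu_k^{-1}\sum_lA_{kl}(\xi_l-\xi_k).$$

This solution may be unstable. To stabilize it, introduce real inputs and outputs at the four agents $1,1',2,2'$. The input $v_k$ adds $\nu_kv_k$ to $\dot\xi_k$, and the output is $y_k=\operatorname{Re}(\bar\nu_k(A\xi)_k)$. As a real linear system,

$$\dot\xi=J\xi+Bv,\qquad y=C\xi,\qquad C=B^TA.\tag{11}$$

The *phase vector* $\mathrm i\mathbf 1$ lies in the kernels of $J$ and $C$.

**Lemma 5.3:** In the quotient of (11) by the phase vector, every unobservable or uncontrollable mode has real part at most $-2\sigma$.

*Proof:* Let $k$ be a leaf and $l$ its neighbor, so that $A_{kl}=\mu_k\nu_k$ and $A_{lk}=-\mu_k\bar\nu_k$.

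*Unobservable modes.* Suppose that $\dot\xi=J\xi$ and $y\equiv0$. From $y_k=y_l=0$, we obtain $\xi_l=\mathrm i\psi$ and $(A\xi)_l=\mathrm i\mu_l\nu_l\tilde\psi$ with real $\psi,\tilde\psi$. Thus $\dot\psi=\nu_l(\tilde\psi-\psi)$. Since $\nu_l$ is not real, $\dot\psi=0$. So $\xi_1$ and $\xi_2$ are imaginary constants.

Each leaf coordinate is then a constant plus a multiple of $e^{-\nu_kt}$. The equations of agents $2,\dots,N-1$ successively express $\xi_3,\dots,\xi_N$ through earlier coordinates and their derivatives. Hence $\xi=\xi^\infty+O(e^{-2\sigma t})$, with $J\xi^\infty=0$.

In $\xi^\infty$, each leaf equals its neighbor. The differences $d_m=\xi^\infty_{m+1}-\xi^\infty_m$ satisfy

$$M_md_m=\gamma_{m-1}\bar M_{m-1}d_{m-1}.$$

On an open walk, the recursion starts with $M_1d_1=0$. On a closed walk, the gain has modulus different from $1$. In both cases all $d_m=0$. So $\xi^\infty$ is a real multiple of the phase vector.

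*Uncontrollable modes.* These are described by complex row vectors with $\dot\ell=\ell J$ and $\operatorname{Re}(\ell_m\nu_m)\equiv0$ at the four agents. Write $\ell_k\nu_k=\mathrm i\psi$ and $\ell_l\nu_l=\mathrm i\tilde\psi$. The equation for $\ell_k$ becomes

$$\dot\psi=-\nu_k\psi-c\,\bar\nu_l\tilde\psi,\qquad c=\frac{\mu_k|\nu_k|^2}{\mu_l|\nu_l|^2}.$$

Its imaginary part gives $\psi=c\tilde\psi$. Its real part then gives $\dot\psi=-(r_1+r_2)\psi$. Thus the four coordinates of $\ell$ are multiples of $e^{-(r_1+r_2)t}$. The remaining equations give the same conclusion for all coordinates. Solve them backward around a closed walk, using $M_m\neq0$, or forward along an open walk, using $\gamma_mM_m\ne0$. ■

Group agents $1,1'$ into block I and agents $2,2'$ into block II. The diagonal blocks of $CB$ vanish, and $C_{\rm II}B_{\rm I}=-(C_{\rm I}B_{\rm II})^T$. The entries of $C_{\rm I}B_{\rm II}$ are $\operatorname{Re}(\bar\nu_kA_{kl}\nu_l)$. The $(1',2')$ entry is zero, while the $(1',2)$ and $(1,2')$ entries are

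$$\mu_{1'}|\nu_1|^2r_2\quad\text{and}\quad-\mu_{2'}|\nu_2|^2r_1.$$

So this block is invertible. Changing the input basis of block II, and keeping $C=B^TA$, we may assume

$$CB=\Omega:=\begin{pmatrix}0&I\\-I&0\end{pmatrix}.\tag{12}$$

### B. Removing the Convexity Constraint

A player can apply only the gradient of a convex function of its own signal. Under (12), time variation removes this restriction.

**Lemma 5.4:** Let $J,B,C$ be any real matrices satisfying (12), and let $Q(t,y)$ be smooth. Consider

$$\dot\xi=J\xi+B\nabla_yQ(t,C\xi)\tag{13}$$

on a compact set of initial states whose solutions exist on $[0,T]$. Its time-$T$ map is a $C^1$ limit of time-$T$ maps of systems (13) in which $Q$ is replaced by

$$h_{\rm I}(t,y_{\rm I})+h_{\rm II}(t,y_{\rm II}).$$

Here both functions are smooth, $T$-periodic in $t$, and convex in their second argument. If $Q$ is a fixed quadratic form, they can be taken to be quadratic forms in that argument.

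*Proof:* Define the *kicks* $S_k[h](\xi)=\xi+B_k\nabla h(C_k\xi)$, for $k={\rm I},{\rm II}$. By (12), they act on $y=C\xi$ by

$$S_{\rm I}[h]:\ y_{\rm II}\mapsto y_{\rm II}-\nabla h(y_{\rm I}),\qquad S_{\rm II}[h]:\ y_{\rm I}\mapsto y_{\rm I}+\nabla h(y_{\rm II}).$$

Kicks move $\xi$ along $\operatorname{ran}B$, where $C$ is injective. So identities between compositions of kicks can be checked on $y$.

For $h_0=|\cdot|^2/2$, the composition $S_{\rm I}[h_0]S_{\rm II}[h_0]$ acts as $(y_{\rm I},y_{\rm II})\mapsto(y_{\rm I}+y_{\rm II},-y_{\rm I})$, which has order six. Hence each $S_k[-h_0]=S_k[h_0]^{-1}$ is a composition of kicks with convex functions. The same follows for every $h$ with bounded Hessian, since

$$S_k[h]=S_k[h+mh_0]\,S_k[-h_0]^m.$$

Next consider a ridge function $Q=\psi(\ell^Ty)$ with $\psi''$ bounded. Since $\ell^T\Omega\ell=0$, the time-one map of $\dot\xi=B\nabla Q(C\xi)$ is $\xi\mapsto\xi+B\ell\,\psi'(\ell^TC\xi)$. If $\ell_{\rm I}=0$, this is a kick. Otherwise, choose a quadratic form $h$ whose Hessian sends $\ell_{\rm I}$ to $\ell_{\rm II}$. Direct substitution shows that the map equals

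$$S_{\rm II}[-h]\;S_{\rm I}[\psi(\ell_{\rm I}^T\,\cdot\,)]\;S_{\rm II}[h].$$

Approximate a general $Q$, in $C^2$ with respect to $y$ on a large ball, by polynomials that are piecewise constant in time. Every polynomial is a finite sum of ridge polynomials, and every quadratic form is a finite sum of ridge quadratic forms. Modify the nonquadratic ones far away so that their second derivatives are bounded. By the Lie product formula, applied also to the variational equation, the time-$T$ map is a $C^1$ limit of compositions of convex kicks and free flows $e^{tJ}$ of total duration $T$.

Finally, replace each convex kick $S_k[h]$ by a pulse $\chi(t)h(y_k)$. Here $\chi\ge0$ is smooth with integral one, and the pulses have short disjoint supports in $(0,T)$. Rescaling time shows that the flow across a pulse tends to the kick in $C^1$ as its width tends to zero. ■

### C. Stabilizing the Periodic Solution

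Add coordinates $w_1,w_2\in\mathbb R^d$ to blocks I and II, joined by the link $1\to2$ with the identity matrix. Their signals are $Y_1=w_2$ and $Y_2=-w_1$. Add $|Y_1|^2/2$ and $|Y_2|^2/2$ to the respective functions $g$. The periodic solution extends with $w=0$.

Give the new coordinates full inputs, and append $Y_1,Y_2$ to the outputs. The enlarged system, again written $(J,B,C)$, satisfies (12) and $C=B^TA$.

**Lemma 5.5:** For suitable $d$, there is a quadratic form $Q$ such that the closed loop (13), modulo the phase vector, has its spectrum in $\operatorname{Re}s<-\sigma$.

*Proof:* Put $\bar r=(r_1+r_2)/2\geq 2\sigma$, and let $y,v$ be the original four outputs and inputs. For any matrices $F,G,H$, take

$$Q=w_2^T\big((F+r_1I)w_1+Gy\big)+y^THw_1-\tfrac12|w_1|^2-\tfrac12|w_2|^2,$$

regarded as a function of $(y,Y_1,Y_2)$. It produces the controller

$$\dot w_1=Fw_1+Gy,\qquad\dot w_2=-(F^T+2\bar rI)w_2-H^Ty,\qquad v=Hw_1+G^Tw_2.$$

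Thus we can implement any impulse response $K(t)=He^{Ft}G$, provided we also accept its *mirror*

$$K^\#(t)=-e^{-2\bar rt}K(-t)^T.$$

Call a matrix *stable* if its spectrum lies in $\operatorname{Re}s<-\sigma$. By Lemma 5.3, an observer-based, strictly proper controller makes the quotient of (11) stable. Split this controller as $K_u+K_s$, where $K_s$ has a stable state matrix and $K_u$ has a realization $(F_u,G_u,H_u)$ with spectrum in $\operatorname{Re}s\ge-\sigma$. The mirror $K_u^\#$ has a stable state matrix.

We may replace $K_s$ by any response $\tilde K$ with a stable state matrix that is sufficiently close in the norm $\|K\|=\int_0^\infty e^{\sigma t}|K(t)|\,dt$. To see this, let $(J_0,B_0,C_0)$ be the quotient of (11). Closed-loop eigenvalues in $\operatorname{Re}s\ge-\sigma$ are the singular points of

$$\begin{pmatrix}sI-J_0-B_0\,\mathcal L\tilde K(s)\,C_0&-B_0H_u\\-G_uC_0&sI-F_u\end{pmatrix},$$

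where $\mathcal L$ is the Laplace transform. For $\tilde K=K_s$, this matrix has a uniformly bounded inverse on that half-plane. Replacing $K_s$ changes it uniformly by $O(\|\tilde K-K_s\|)$.

It therefore suffices to find $K_b$, with both $K_b$ and $K_b^\#$ having stable state matrices, such that $K_b+K_b^\#$ approximates $K_s-K_u^\#$. We then implement $K_u+K_b$.

First approximate $K_s-K_u^\#$ by a continuous $K_0$ with compact support in $(0,L)$. Let $\Theta$ be the $2L$-periodic function equal to $e^{\bar rt}K_0(t)$ on $[0,L]$ and to zero on $[-L,0]$. For $K_b=e^{-\bar rt}\Theta(t)$,

$$K_b+K_b^\#=e^{-\bar rt}\big(\Theta(t)-\Theta(-t)^T\big).$$

This equals $K_0$ on $[0,L]$. With $K_0$ fixed, the remainder has norm $O(e^{-(\bar r-\sigma)L})$. Take $L$ large, and approximate $\Theta$ uniformly by a trigonometric polynomial. Then $K_b$ and its mirror have finite-dimensional realizations with spectrum on $\operatorname{Re}s=-\bar r$. ■

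**Lemma 5.6:** For every $T>0$, some vector system for the class has a $T$-periodic orbit whose nontrivial Floquet multipliers have modulus less than $e^{-\sigma T}$. Along it, the signals of blocks I and II each traverse a circle once, at constant speed.

*Proof:* Apply Lemma 5.4 to the form in Lemma 5.5. We obtain smooth $T$-periodic matrices $K_{\rm I}(t),K_{\rm II}(t)\succeq0$ for which the period map of

$$\dot\xi=\big(J+B_{\rm I}K_{\rm I}(t)C_{\rm I}+B_{\rm II}K_{\rm II}(t)C_{\rm II}\big)\xi\tag{14}$$

fixes the phase vector and has spectral radius less than $e^{-\sigma T}$ on the quotient. We make (14) the variational equation of the orbit.

Consider a block $k$. Its signal is $z(t)=R_tz(0)$, where $R_t$ multiplies the complex coordinates by $e^{\mathrm i\omega t}$ and fixes the others. Define

$$\Pi(t)=R_tB_kK_k(t)B_k^TR_t^T\succeq0.$$

The input directions are orthogonal to the velocity of the signal, so $\Pi(t)\dot z(t)=0$. Near the circle, write points as $z(t)+u$ with $u\perp\dot z(t)$, and put $h=\frac12u^T\Pi(t)u$. On the circle, $\nabla h=0$ and $\nabla^2h=\Pi(t)$. Nearby, $\nabla^2h\succeq-O(|u|)I$.

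Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Add

$$\chi\!\left(\frac{\log|u|}{\log\delta}\right)h$$

to the block's function $g$. The cutoff is $1$ for $|u|\le\delta^2$ and $0$ for $|u|\ge\delta$. Its first and second derivatives are $O(|u|^{-1}/|\log\delta|)$ and $O(|u|^{-2}/|\log\delta|)$, while $h=O(|u|^2)$ and $\nabla h=O(|u|)$. The added Hessian is therefore bounded below by $-O(\delta+1/|\log\delta|)I$.

For small $\delta$, $g$ remains strongly convex. The orbit is unchanged, and its variational equation in the rotating frame is (14). ■

### D. Driving an Arbitrary System

*Proof (Proposition 4.1, some ratio negative):* Embed $\mathcal M$ in $\mathbb R^p$. Since $\varphi$ is isotopic to the identity, it is the time-one map of a smooth $1$-periodic field $v(t,u)$ on $\mathcal M$. Extend $v$ to $\mathbb R^p$. Near $\mathcal M$, let $\operatorname{pr}$ be the nearest-point projection, and put

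$$\tilde v(t,u)=T^{-1}v(t/T,u)-2\sigma(u-\operatorname{pr}u).$$

Extend $\tilde v$ smoothly with compact support in $u$.

Take new coordinates $u_1,u_2\in\mathbb R^p$ for players 1 and 2, with signals $u_2$ and $-u_1$. They form a system (13) with $J=-\operatorname{diag}(r_1I,r_2I)$, $B=I$, and $C=\Omega$. The choice $Q=u_2^T(\tilde v(t,u_1)+r_1u_1)$ gives

$$\dot u_1=\tilde v(t,u_1),\qquad\dot u_2=-\big(D\tilde v(t,u_1)^T+(r_1+r_2)I\big)u_2.$$

The manifold $\mathcal M\times\{0\}$ is invariant, and the period map restricts to $\varphi$ on it. Its tangential exponent is $O(1/T)$. Its normal exponent is at least $2\sigma-O(1/T)$, because $r_1+r_2\ge4\sigma$. Fix $T$ so large that $\lambda_T<\sigma<\lambda_N$.

By Lemma 5.4 and persistence, we may replace $Q$ by a sum of $T$-periodic convex functions $h_k(t,Y)+c|Y|^2/2$, for $k={\rm I},{\rm II}$, with $c>0$ small. The new period map has a normally attracting manifold with $\lambda_T<\sigma<\lambda_N$, on which it is $C^1$ conjugate to a member of $\mathcal O$.

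It remains to replace time by the phase of the orbit in Lemma 5.6. Near the signal circle of block $k$, let $t_k(z)\in\mathbb R/T\mathbb Z$ be the time of the nearest point. Let $\chi_k\ge0$ be a cutoff supported there and equal to $1$ near the circle. Put

$$\hat h_k(z,Y)=\chi_k(z)\,h_k(t_k(z),Y)+c|Y|^2/2.$$

Append the coordinates $\delta u_1$ and $\delta u_2$ to the two blocks, joined by the link $1\to2$ with the identity matrix. Writing $Y$ for the new signal, give block $k$ the function

$$g_k(z)+\delta^2\hat h_k(z,Y/\delta).\tag{15}$$

Let $z$ and $Y/\delta$ range over fixed large balls. The Hessian of (15) has uniformly positive definite diagonal blocks and $O(\delta)$ off-diagonal blocks. So for small $\delta$, this is a vector system for the class.

In the variables $(x,u_1,u_2)$, it differs by $O(\delta^2)$ in $C^1$ from a cascade. In that cascade, $x$ follows the system of Lemma 5.6, and $(u_1,u_2)$ is driven by $\nabla_Y\hat h_k(z_k,\cdot)$. Over the periodic orbit, the driven system is exactly the periodic system constructed above. Its invariant manifold sweeps out a compact invariant manifold of the cascade, with a global cross section and the required return map.

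The normal linearization is block triangular, and both diagonal blocks contract at rates greater than $\sigma$. The tangential exponent can be taken less than $\sigma$. Hence the cascade simulates $\varphi$ with $\lambda_T<\sigma$. By persistence, so does the vector system for small $\delta$. ■

## VI. CONCLUDING REMARKS

For an irreducible linear class and fixed learning rates, the system (4), (5) decides whether FP converges throughout the class. In particular, whenever logit FP converges in every game of such a class, it has a Lyapunov function built from the opportunities for improvement and a potential. Whenever it fails in one game, the class contains open sets of games with hyperbolic strange attractors.

The results have several limits. We give no bound on the number of moves needed for a simulation. For classical FP, the simulation is accurate in velocity, and we do not claim an invariant manifold. Reducible classes are not treated. Neither are families defined by inequalities or by a bound on the number of moves, such as supermodular games or the $2\times m$ games of [19], since these are not linear classes in the present sense.
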